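# Universal automata and star height: a counterexample to the Lombardy–Sakarovitch conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how simple the loops of an automaton obtained by state merging can be. An automaton in which no more states can be merged is a subautomaton of the universal automaton of its language. Lombardy and Sakarovitch conjectured that some subautomaton accepting the language always has loop complexity equal to the star height. We disprove this. For every $k$ there is a binary language, with an expression of star height one and length polynomial in $k$, for which all such subautomata have loop complexity at least $k$. Whatever the merging order, state elimination on the final automaton then gives an expression of length $2^{\Omega(k)}$. A polynomial enlargement of the universal automaton does not restore the conjecture: some languages of star height one have deterministic automata with $n^{O(1)}$ states but need $2^{2^n}$ states to attain loop complexity one.

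*Keywords:* Grammatical inference, Universal automaton, Star height, Regular expressions

## 1. Introduction

Grammatical inference seeks finite descriptions of a language from examples. For regular languages, the usual method builds an automaton that accepts exactly the positive examples and merges its states under the control of the negative ones. Learning algorithms tend to converge to canonical objects, such as the minimal deterministic automaton in the case of *RPNI* [17], or a residual automaton in the case of *DeLeTe2* [3].

García, Vázquez de Parga, Álvarez and Ruiz [6] showed that, with nondeterministic hypotheses, the merges may be made in any order. Their algorithm *OIL* always converges to a subautomaton of the universal automaton of the target language. Since different orders give different subautomata, they suggest using external criteria to choose among the outputs. For the number of states this is a sound plan, because the universal automaton contains every minimal automaton.

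When the result is wanted as a regular expression, the natural criterion is *loop complexity*. Eggan [4] proved that the least loop complexity of an automaton for a language is its *star height*, the least nesting depth of stars in an expression for it. Hashiguchi [10] showed that star height is computable, and Kirsten [11] and Bojańczyk [1] gave simpler proofs. All three go through automata with counters.

Lombardy and Sakarovitch took a structural approach. They proved that the universal automaton contains an equivalent subautomaton of minimal loop complexity for pure-group languages [13] and, more generally, for reversible languages [12]. Their survey [14] ends with the conjecture that this holds for every regular language. As far as we know, the conjecture has remained open. It would mean that restricting the hypotheses to subautomata of the universal automaton costs nothing in star height.

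Here we show that the conjecture fails by an unbounded amount, already for star height one and two letters (Theorem 15). A finite positive sample forces the failure. For star height at most two a single word forces it, so unions of subautomata do not help (Theorem 16). In both cases the language has a short expression. For the first family, expressions obtained by state elimination from any final hypothesis of *OIL* are exponentially long (Corollary 17). Finally, an automaton of minimal loop complexity may need doubly exponentially many states (Theorem 19).

Several of our tools are classical. Walks in a complete graph were used for lower bounds by Ehrenfeucht and Zeiger [5]. Writing a hard language as an intersection of easy ones, and coding it over two letters, are techniques found in [7,9]. Proposition 4 is a form of McNaughton's argument [15], and the counter of Section 5 follows Meyer and Stockmeyer [16]. The new step is to use the extra words that an automaton of low loop complexity must accept in order to determine which states of the universal automaton it visits.

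Section 2 fixes the notation. Section 3 shows how those extra words arise. Section 4 contains the counterexample and its consequences for learning, and Section 5 the bound on the number of states. Section 6 gives the conclusions.

## 2. Definitions and notations

### 2.1. Languages and automata

The empty word is $\lambda$. Automata are finite and nondeterministic, may have several initial states, and have no $\lambda$-transitions. An automaton is *trim* if every state lies on an accepting path. A *subautomaton* is obtained by discarding states, transitions, or the initial or final status of states. Paths may repeat states.

Let $L$ be a regular language and $f^{-1}L=\{g: fg\in L\}$. The states of the *universal automaton* $\mathcal U$ of $L$ [2,6,14] are the intersections of residuals $f^{-1}L$. A state $r$ is initial if $r\subseteq L$ and final if $\lambda\in r$. There is a transition from $r$ to $r'$ on a letter $a$ if $r'\subseteq a^{-1}r$. This automaton accepts $L$. It has at most $2^n$ states if $L$ has $n$ residuals. We write $X(r)=\{f: fr\subseteq L\}$.

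**Proposition 1.** *Let $r,r'$ be states of $\mathcal U$.*

1. *The label of a path from an initial state to $r$ belongs to $X(r)$. The label of a path from $r$ to a final state belongs to $r$.*
2. *If $X(r)\,r'\subseteq L$ and $X(r')\,r\subseteq L$, then $r=r'$.*

**Proof.** Part 1 follows by induction on the length of the path. As $r$ is an intersection of residuals, $r=\bigcap_{f\in X(r)}f^{-1}L$. The first inclusion in part 2 thus gives $r'\subseteq r$, and the second gives $r\subseteq r'$. ∎

### 2.2. Star height

Regular expressions use union, concatenation and star. The *length* of an expression is its number of occurrences of letters.

The *loop complexity* $\mathrm{lc}(G)$ of a finite directed graph is $0$ if $G$ has no cycle. If $G$ is strongly connected and has a cycle, it is $1+\min_v \mathrm{lc}(G-v)$. Otherwise it is the maximum over the strongly connected components. It does not increase on passing to a subgraph. The loop complexity of an automaton is that of its graph.

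An automaton is *bideterministic* if both it and its reversal are deterministic. We use three known results.

**Theorem 2.**

1. ([4]; see also [13].) *The star height of a regular language is the least loop complexity of an automaton accepting it.*
2. ([15].) *The language of a trim bideterministic automaton $\mathcal A$ has star height $\mathrm{lc}(\mathcal A)$.*
3. ([9].) *A language with an expression of length $n$ has star height at most $3\log_2(n+1)+1$.*

### 2.3. Grammatical inference

An automaton is *irreducible in $L$* if it accepts a subset of $L$ and each of its proper quotients accepts a word outside $L$. Every automaton accepting a subset of $L$ has a homomorphism into $\mathcal U$ [6, Theorem 1]. For an irreducible automaton this map is injective, since the quotient by its kernel still accepts a subset of $L$. Hence an automaton irreducible in $L$ is isomorphic to a subautomaton of $\mathcal U$.

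For every merging order, *OIL* identifies $L$ in the limit in the sense of Gold [8], and its final hypothesis is irreducible in $L$ [6].

## 3. Walks and loop complexity

This section shows that an automaton of low loop complexity cannot read a sufficiently rich walk without also reading, between the same two states, a word that is not a walk (Proposition 9).

**Definition 3.** A nonempty sequence is *reduced* if consecutive terms differ. In a graph with coloured vertices, the *trace* of a path is its sequence of colours with consecutive repetitions removed.

Every nonempty factor of the trace of a path is the trace of a subpath.

**Proposition 4.** *Let the vertices of $G$ be coloured with $0,\dots,k$. If every reduced sequence of these colours is the trace of a path, then $\mathrm{lc}(G)\ge k$.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Let $k\ge1$ and let $G_1,\dots,G_t$ be the strongly connected components.

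Suppose that for each $i$ some reduced sequence $\tau_i$ is not the trace of a path inside $G_i$. Take a reduced sequence $\tau$ containing every $\tau_i$ as a factor, and a path whose trace contains $t$ disjoint occurrences of $\tau$. The path changes component at most $t-1$ times. One occurrence is therefore traced inside a single component, a contradiction.

So some component $G_i$ traces all reduced sequences. It has at least two vertices, so $\mathrm{lc}(G_i)=1+\mathrm{lc}(G_i-v)$ for some $v$. The vertices of $G_i$ coloured differently from $v$ induce a graph that traces all reduced sequences of the other $k$ colours. By induction, $\mathrm{lc}(G_i-v)\ge k-1$. ∎

From now on $k\ge1$, and $p,q$ range over $\{0,\dots,k\}$.

**Definition 5.** Let $V=\{x_p\}$ and $E=\{e_{pq}\}$ be alphabets, and let $\Delta=V\cup E$. Put
$$P_0=\{x_pe_{pq}\},\qquad P_1=\{e_{pq}x_q\},$$
$$C_0=P_0^*,\qquad C_1=VP_1^*E,\qquad Z=C_0\cap C_1 .$$
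A word of $\Delta^*$ is *pure* if it belongs to $Z$, and *impure* otherwise. A *defect* is a factor $x_pe_{p'q}$ with $p\ne p'$.

The pure words are the words $x_{p_0}e_{p_0p_1}\cdots x_{p_{j-1}}e_{p_{j-1}p_j}$ with $j\ge1$. We call $p_0,\dots,p_j$ the *walk* of such a word, and we call the word a *circuit* if $p_0=p_j=0$.

**Proposition 6.**

1. *Let $C$ be $C_0$, $C_1$ or $Z$. Then $\beta x_0\gamma\in C$ if and only if $\beta x_0$ is a prefix of a word of $C$ and $x_0\gamma$ is a suffix of a word of $C$.*
2. *No word of $C_0$ has a defect, and every word of $C_1\setminus C_0$ has one.*
3. *Let $\tilde z\in\Delta^+\setminus Z$ and $z',z''\in Z\cup\{\lambda\}$. Then $z'\tilde zz''$ is impure. If it belongs to $C_1$, then $\tilde z$ has a defect.*

**Proof.** The nonempty words of the three languages belong to $(VE)^+$. Among those words, $C_0$ restricts only the factors in $VE$, and $C_1$ only the factors in $EV$. This gives parts 1 and 2.

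In part 3, $z'$ is empty or ends in $E$, and $z''$ is empty or begins in $V$. If $z'\tilde zz''$ were pure, $\tilde z$ would thus be a factor of it beginning in $V$ and ending in $E$, and so would be pure. For the same reason, no defect crosses either end of $\tilde z$. As $z'$ and $z''$ have no defect, part 2 completes the proof. ∎

To work over two letters we use a code in which either half of a codeword determines the whole.

**Definition 7.** Let $\Sigma\supseteq\Delta$ be a finite alphabet. Choose distinct words $\bar\sigma\in\{a,b\}^m$ for $\sigma\in\Sigma$, with $m=\lceil\log_2|\Sigma|\rceil$. Let $\kappa$ be the morphism given by $\kappa(\sigma)=\bar\sigma\bar\sigma$. A *coded automaton* is a trim automaton accepting a subset of $\kappa(\Sigma^*)$.

In a coded automaton, all words leading from an initial state to a given state have the same length modulo $2m$. We call this residue the *offset* of the state. A path between states of offset $0$ extends to an accepting path, so its label is $\kappa(w)$ for some $w\in\Sigma^*$.

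Consider the state reached after $i$ transitions of such a path. We say that it *stands at the cut* $(u,v)$, where $w=uv$ and $|u|$ is the integer nearest to $i/(2m)$, with ties rounded down.

**Proposition 8.** *Let $\pi,\pi'$ be paths between states of offset $0$ in a coded automaton. Suppose that one state stands at the cut $(u,v)$ on $\pi$ and at the cut $(u',v')$ on $\pi'$. Following $\pi$ up to this state and $\pi'$ afterwards gives a path labelled $\kappa(uv')$.*

**Proof.** Let $j$ be the offset of the state. The case $j=0$ is clear. Otherwise the new label, which belongs to $\kappa(\Sigma^*)$, has one codeword made of the first $j$ letters of a codeword of $\pi$ and the last $2m-j$ letters of a codeword of $\pi'$. If $j\le m$, it shares its second half with the latter and so equals it. If $j>m$, it shares its first half with the former and so equals it. Both cases agree with the rounding rule. ∎

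**Proposition 9.** *Let $\mathcal A$ be a coded automaton with $\mathrm{lc}(\mathcal A)<k$. There is a reduced sequence $\tau$ with the following property. Let $z$ be a circuit whose walk contains $\tau$ as a factor, and let $\kappa(z)$ label a path between states $r,r'$ of offset $0$. Then some path from $r$ to $r'$ is labelled $\kappa(\tilde z)$ with $\tilde z\in\Delta^+\setminus Z$.*

**Proof.** Call a pair $(r,r')$ of states of offset $0$ *exact* if no such $\tilde z$ exists for it. For an exact pair, let $G_{r,r'}$ be the union of the paths from $r$ to $r'$ labelled by coded circuits.

Give each cut $(u,v)$ of a pure word a colour. The colour is $p$ if $u$ ends in $x_p$ or some $e_{qp}$, or if $v$ begins with $x_p$ or some $e_{pq}$. Purity makes these rules agree. Give each state of $G_{r,r'}$ the colour of a cut at which it stands on one of the defining paths.

This colouring is well defined. Suppose that a state stands at both $(u,v)$ and $(u',v')$. By Proposition 8 and exactness, $uv'$ and $u'v$ belong to $Z\cup\{\lambda\}$. If $u,v'$ are both nonempty, or $u',v$ are both nonempty, the two colours therefore agree. Otherwise $u=u'=\lambda$ or $v=v'=\lambda$, and both colours are $0$.

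The disjoint union of the graphs $G_{r,r'}$ has loop complexity less than $k$. By Proposition 4, some reduced sequence $\tau$ is not a trace in it. The trace of a defining path is the walk of its circuit with consecutive repetitions removed. So a circuit whose walk contains $\tau$ cannot be read between the states of an exact pair. ∎

## 4. A family of languages whose irreducible automata have large loop complexity

The words of our languages consist of blocks over $\Delta$ between separators. The two separators around a block may or may not match. An automaton that reads a block with the loop of $C_0$ can ignore whether they match, while one that uses the loop of $C_1$ has to check it.

We make the check compulsory only at the two ends of a word, which keeps the star height at one. However, the universal automaton has to use the same states for the checks at both ends. This closes the checking paths into a complete graph.

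### 4.1. The languages

Let $S=\{s_{pq}\}$ be an alphabet of *separators*. Put $\Gamma=\Delta\cup S$ and $\Sigma=\Gamma\cup\{\#\}$. The letter $\#$ is needed only in Theorem 16.

Every word of $S\Gamma^*S$ has a unique factorization
$$\sigma_0b_1\sigma_1\cdots b_t\sigma_t,\qquad t\ge1,\quad \sigma_i\in S,\quad b_i\in\Delta^*.$$
The $b_i$ are its *blocks*. The blocks $b_1$ and $b_t$ are *outer* and the others are *inner*. The block $b_i$ is *matched* if the second index of $\sigma_{i-1}$ equals the first index of $\sigma_i$.

**Definition 10.** A block is *valid* in either of the following cases:

- it belongs to $C_1$ and is matched;
- it belongs to $C_0$ and is inner or unmatched.

Let $K$ be the set of words of $S\Gamma^*S$ in which all blocks are valid or at least two blocks are impure. Let $L_k=\kappa(K)$.

Pure blocks are always valid. So a word of $S\Gamma^*S$ is outside $K$ exactly when it has a single impure block and that block is invalid.

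**Example 11.** The word $y=x_0e_{00}$ is pure. The word $d=x_1e_{00}$ belongs to $C_1\setminus C_0$, and $\lambda$ belongs to $C_0\setminus C_1$.

| Word | In $K$? | Reason |
|---|---|---|
| $s_{00}\,d\,s_{01}\,y\,s_{11}$ | yes | $d$ is matched |
| $s_{00}\,d\,s_{11}\,y\,s_{11}$ | no | $d$ is unmatched |
| $s_{00}\,d\,s_{11}\,d\,s_{11}$ | yes | two blocks are impure |
| $s_{00}\,s_{01}\,y\,s_{11}$ | no | the empty block is outer and matched |
| $s_{00}\,y\,s_{00}\,s_{01}\,y\,s_{11}$ | yes | the empty block is inner |

**Proposition 12.** *The language $L_k$ has an expression of star height one and length $k^{O(1)}$.*

**Proof.** We place each $w\in K$ in a product contained in $K$.

Suppose first that $w$ has two impure blocks. Call a word of length two *bad* if it is outside $SV\cup P_0\cup P_1\cup ES$. A block $b_i$ is impure exactly when $\sigma_{i-1}b_i\sigma_i$ has a bad factor. Keep the first and last letters of $w$, one such bad factor for each of two impure blocks, and a separator between those blocks. Replace each nonempty gap between these at most seven letters by $\Gamma^*$. Every word of the resulting product belongs to $S\Gamma^*S$ and has two impure blocks.

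Otherwise all blocks of $w$ are valid. Select the outer blocks and the impure block, if there is one. Keep the at most six separators adjacent to them. Replace each selected block by $C_1$ or $C_0$, according to a case of Definition 10 that makes it valid. Replace each maximal run $b_i\sigma_i\cdots b_j$ of unselected blocks by $(P_0\cup S)^*$. In any word of this product the selected blocks are still valid, and the other blocks are inner and belong to $C_0$.

Since $|\Gamma|=O(k^2)$, there are $k^{O(1)}$ such products. Each has an expression of height at most one and length $O(k^2)$. Applying $\kappa$ multiplies the length by $2m$ and adds no star. ∎

As $L_k$ is infinite, its star height is exactly one.

### 4.2. Compatible prefixes and suffixes

Consider a word $ux_0v$ with $u\in S\Gamma^*$ and $v\in\Gamma^*S$. Write $u=u^\circ\beta$ and $v=\gamma v^\circ$, where $\beta,\gamma\in\Delta^*$, the word $u^\circ$ ends in a separator, and $v^\circ$ begins with one. We call $\beta x_0\gamma$ the *central* block.

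A block of $u^\circ$ is outer in $ux_0v$ exactly when it is the first block, so its validity does not depend on $v$. Likewise, the validity of a block of $v^\circ$ does not depend on $u$.

**Definition 13.** Let $\mathrm{Pre}_p$ be the set of words $u\in S\Gamma^*$ satisfying one of these conditions:

1. $u^\circ$ has at least two impure blocks.
2. $u^\circ$ has exactly one impure block, and either that block is valid or $\beta x_0$ is not a prefix of a pure word.
3. $u^\circ$ has no impure block, its last separator has second index $p$, and $\beta x_0$ is a prefix of a word of $C_1$.

Define $\mathrm{Suf}_p\subseteq\Gamma^*S$ symmetrically, using $v^\circ$, the first index of its first separator, and $x_0\gamma$ as a suffix.

**Proposition 14.**

1. *$\mathrm{Pre}_p\,x_0\,\mathrm{Suf}_p\subseteq K$.*
2. *Let $v^\circ$ have no impure block and begin with a separator of first index $p$. Let $x_0\gamma$ be a suffix of a pure word, and let $\tilde\gamma\in\Delta^*$ have a defect. If $ux_0\gamma v^\circ$ and $ux_0\tilde\gamma v^\circ$ both belong to $K$, then $u\in\mathrm{Pre}_p$. The symmetric statement holds for $\mathrm{Suf}_p$.*

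**Proof.** Take $u\in\mathrm{Pre}_p$ and $v\in\mathrm{Suf}_p$, and suppose that $ux_0v$ has exactly one impure block. If this block lies in $u^\circ$, the central block is pure, so condition 2 makes the impure block valid. The case of $v^\circ$ is symmetric. If the impure block is central, condition 3 holds on both sides. The block is then matched, and it belongs to $C_1$ by Proposition 6(1). This proves part 1.

In part 2, membership in $K$ gives $u\in S\Gamma^*$. If $u^\circ$ has at least two impure blocks, condition 1 holds. Suppose that it has exactly one and that $\beta x_0$ is a prefix of a pure word. Then $\beta x_0\gamma$ is pure, so that block is the only impure block of $ux_0\gamma v^\circ$ and must be valid. Thus condition 2 holds.

If $u^\circ$ has no impure block, then $\beta x_0\tilde\gamma$ is the only impure block of $ux_0\tilde\gamma v^\circ$. It is valid and lies outside $C_0$. So it is matched and belongs to $C_1$, which gives condition 3. The proof for suffixes is the same. ∎

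### 4.3. A sample that forces large loop complexity

**Theorem 15.** *For every $k\ge1$, the language $L_k\subseteq\{a,b\}^*$ has an expression of star height one and length $k^{O(1)}$. It has a subset $D$ of $k(k+1)$ words such that every subautomaton of its universal automaton that accepts all words of $D$ has loop complexity at least $k$.*

**Proof.** The first assertion is Proposition 12.

The universal automaton $\mathcal U$ of $L_k$ has finitely many trim subautomata of loop complexity less than $k$, and all are coded. Choose a circuit $z$ whose walk contains the sequence given by Proposition 9 for each of them. Put
$$y=z\,x_0\,e_{00}\,z,\qquad w_{pq}=s_{pp}\;y\;s_{pq}\;y\;s_{qq},\qquad D=\{\kappa(w_{pq}):p\ne q\}.$$
We call the displayed $x_0$ the *marked letter* of $y$. As $y$ is pure, $D\subseteq L_k$.

Suppose that a subautomaton $\mathcal B$ accepts all words of $D$ and that $\mathrm{lc}(\mathcal B)<k$. We may assume it trim. Fix an accepting path for each word of $D$.

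*Step 1: every occurrence of $z$ has a detour with a defect.* Consider one of the four displayed occurrences of $z$ in $w_{pq}$. By Proposition 9, its part of the path can be replaced by a detour labelled $\kappa(\tilde z)$, where $\tilde z\in\Delta^+\setminus Z$. The word $\tilde z$ may depend on the occurrence.

Take just this one detour. The resulting word belongs to $K$, and by Proposition 6(3) it has exactly one impure block. That block is valid, outer and matched, so it belongs to $C_1$. By Proposition 6(3) again, $\tilde z$ has a defect.

*Step 2: the state in the middle of a marked letter is determined.* Say that the first block of $w_{pq}$ has colour $p$ and the second has colour $q$. Let $r$ be the state reached halfway through the codeword of the marked letter in a block of colour $c$.

The fixed path and the detour for the second $z$ of this block give two paths from $r$ to a final state. By Proposition 1(1), $r$ contains the words
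$$\bar x_0\,\kappa(e_{00}z\,v^\circ)\qquad\text{and}\qquad\bar x_0\,\kappa(e_{00}\tilde z\,v^\circ),$$
where $v^\circ$ is the part of $w_{pq}$ after the block.

If $f\in X(r)$, appending either word to $f$ gives a word of $\kappa(K)$. A codeword is determined by its second half, so $f=\kappa(u)\bar x_0$ for some $u$. Proposition 14(2) gives $u\in\mathrm{Pre}_c$. The detour for the first $z$ of the block gives the symmetric conclusion. Hence
$$X(r)\subseteq\kappa(\mathrm{Pre}_c)\,\bar x_0,\qquad r\subseteq\bar x_0\,\kappa(\mathrm{Suf}_c).$$

Let $r'$ be obtained in the same way from any other block of colour $c$ in the sample. Proposition 14(1) yields $X(r)r'\subseteq L_k$ and $X(r')r\subseteq L_k$. By Proposition 1(2), $r=r'$. We denote this common state by $r_c$.

The fixed path for $\kappa(w_{pq})$ therefore contains a subpath $\pi_{pq}$ from $r_p$ to $r_q$, running between the middles of its two marked letters.

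*Step 3: the union of these subpaths has large loop complexity.* Let $G$ be the union of the $\pi_{pq}$. Each state of $\pi_{pq}$ stands, on the fixed accepting path, at a cut within or at an end of one of the two blocks. Give it the colour of that block.

Suppose that one state has two occurrences, with colours $c$ and $c'$. We form a new accepting path through it.

- If the first occurrence is in a first block, follow its accepting path up to the state, taking the detour for the first $z$. Continue along the accepting path of the second occurrence.
- If the first occurrence is in a second block, follow the accepting path of the second occurrence up to the state. Continue along that of the first occurrence, taking the detour for the last $z$.

These detours replace parts that lie outside the subpaths $\pi_{pq}$, so both constructions are possible. By Proposition 8, we obtain a word of $K$ in which the block at the cut has a defect and any other block is $y$. The block at the cut must be valid and is outside $C_0$, so it is matched. The separator indices next to it are $c$ and $c'$, whence $c=c'$.

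The colouring of $G$ is thus well defined, and $\pi_{pq}$ has trace $p,q$. By concatenating these paths we trace every reduced sequence. Proposition 4 gives $\mathrm{lc}(\mathcal B)\ge\mathrm{lc}(G)\ge k$, a contradiction. ∎

Any $k\ge2$ disproves the conjecture. A weaker conjecture would allow a finite union of subautomata, each of small loop complexity. Such unions arise when a hypothesis is built word by word, as in [18], or from several independent runs. This version is false too.

**Theorem 16.** *For every $k\ge1$, the binary language $L'_k=\kappa((K\#)^*)$ has an expression of star height at most two and length $k^{O(1)}$. It contains a word such that every subautomaton of its universal automaton that accepts this word has loop complexity at least $k$.*

**Proof.** The expression comes from Proposition 12. Choose $z$ as before, now for the universal automaton of $L'_k$. Take the code of the concatenation of all the words $w_{pq}\#$ with $p\ne q$, and fix one accepting path for it.

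A word ending in $\#$ belongs to $(K\#)^*$ exactly when each of the segments delimited by $\#$ belongs to $K$. Steps 1 and 3 therefore apply to the segment containing the detour or the cut. In Step 2, apply Proposition 14(2) to the segment containing the marked letter. This gives the same inclusions, with $(K\#)^*\mathrm{Pre}_c$ in place of $\mathrm{Pre}_c$ and $\mathrm{Suf}_c\#(K\#)^*$ in place of $\mathrm{Suf}_c$. By Proposition 14(1),
$$(K\#)^*\,\mathrm{Pre}_c\,x_0\,\mathrm{Suf}_c\,\#(K\#)^*\subseteq(K\#)^*,$$
so the states $r_c$ are again determined. ∎

### 4.4. Consequences for learning

Regard the accepting paths of an automaton $\mathcal A$ as words over its set of transitions. An expression is *read off* $\mathcal A$ if it results from an expression for these paths by replacing each transition with its label. State elimination produces such an expression for every elimination order, before any algebraic simplification.

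**Corollary 17.** *Let $\mathcal A$ accept $L_k$ and be isomorphic to a subautomaton of its universal automaton. Every expression read off $\mathcal A$ has star height at least $k$ and length at least $2^{(k-1)/3}-1$. This applies to the final hypothesis of OIL, for every presentation of $L_k$ and every merging order.*

**Proof.** We may assume $\mathcal A$ trim. By Theorem 15 it has a strongly connected component $G$ with $\mathrm{lc}(G)\ge k$. Choose a state $r$ of $G$, a nonempty path $\alpha$ from an initial state to $r$, and a nonempty path $\omega$ from $r$ to a final state.

Let $\Pi$ be the language of accepting paths. Then $\alpha^{-1}\Pi\omega^{-1}$ is the set of closed paths at $r$. It is accepted by $G$, with each transition labelled by itself and with $r$ as the only initial and final state. This automaton is trim and bideterministic, so the language has star height at least $k$.

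Taking left and right quotients only changes the initial and final states of an automaton. By Theorem 2(1), $\Pi$ also has star height at least $k$. Theorem 2(3) gives the bound on the length. The last assertion follows from Section 2.3. ∎

The corollary also covers every nondeterministic automaton with the fewest states, since these are irreducible. It covers the minimal deterministic automaton and the canonical residual automaton as well, since their states are residuals.

The gap in Theorem 15 is optimal up to the degree of the polynomial. An expression of length $n$ has a position automaton with $n+1$ states, and an irreducible quotient of it has loop complexity at most $n+1$.

## 5. The size of automata of minimal loop complexity

In Theorem 15 the obstacle is that $\mathcal U$ has only one copy of each state $r_c$. One might hope that a moderate number of copies always suffices. This section shows that it does not.

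We first need a family of Boolean constraints. A *literal* prescribes the value of one variable, and a *clause* is a nonempty disjunction of literals on distinct variables.

**Proposition 18.** *There is an alphabet $\Theta$ with the following property. Let $n\ge1$ and $N=2^n$. There are a set $F\subseteq\Theta^{N+1}$, a number $g=n^{O(1)}$ and, for each word $\theta_1\cdots\theta_M$, a system of clauses on cells $0,\dots,M$ of $g$ variables each, such that:*

1. *Only finitely many words have no factor in $F$, and one of them has length at least $2^N$.*
2. *The system consists of fixed clauses on every cell, further fixed clauses on cells $0$ and $M$, and clauses on cells $j-1,j$ that depend only on $\theta_j$. Each clause has at most seven literals. Two clauses share at most one variable.*
3. *If the word has no factor in $F$, the system has a solution, and every solution gives the first two variables of each cell the values $1$ and $0$.*
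4. *If $\theta_{i+1}\cdots\theta_{i+N+1}\in F$, there is a solution in which cells $0,\dots,i$ contain only ones and cells $i+N+1,\dots,M$ only zeros. Its other values depend only on that factor.*

**Proof.** A letter of $\Theta=\{0,1\}^3$ consists of a digit $d$, a carry $c$ and a mark $h$. Call a word of length $N+1$ *correct* if it satisfies all of the following:

- exactly one of its first $N$ letters is marked, and $h_{N+1}=h_1$;
- $d_{N+1}=d_1\oplus c_1$;
- if $h_2=0$, then $c_2=d_1c_1$;
- if $h_2=1$, then $c_2=1$ and $d_1c_1=0$.

Let $F$ consist of the other words of length $N+1$. In a long word without factors in $F$, the marks delimit rows of length $N$. Apart from a bounded number of rows at the ends, consecutive rows represent consecutive binary integers, with no overflow. So there are finitely many such words. Counting from $0$ to $2^N-1$ gives one of length $N2^N$.

The set $F$ is accepted by a deterministic automaton whose states have $O(n)$ bits, since it only counts positions and stores a bounded amount of other information. Its transitions and acceptance are computed by circuits of size $n^{O(1)}$ with gates of fan-in at most two.

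The first two variables of a cell give its *mode*: waiting $(1,1)$, checking $(0,1)$, done $(0,0)$ or idle $(1,0)$. Cell $0$ must be waiting or idle, and cell $M$ done or idle. Consecutive cells must have the same mode, or pass from waiting to checking, or from checking to done.

Checking cells hold successive states of the automaton for $F$, and the step from cell $j-1$ to cell $j$ reads $\theta_j$. The step entering the checking mode starts from the initial state. The step leaving it must reach a final state. For each of these steps, store the values of the gates in a checking cell involved in the step. Each gate is then described by clauses of at most three literals. Four more literals make these clauses conditional on the two modes. In cells that are not checking, all variables other than the first two are unconstrained.

Making all cells idle is always a solution, and any solution with another mode exhibits a factor in $F$. This gives property 3. Checking a given factor in $F$ gives property 4.

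Finally, replace each variable by at least three copies in its cell, including one for every clause in which it can occur. Force the copies to be equal by a cycle of implications. Two clauses now share at most one variable. Properties 3 and 4 are preserved if we list one copy of each mode variable first. ∎

**Theorem 19.** *For every $n\ge1$ there is a binary language of star height one, accepted by a deterministic automaton with $n^{O(1)}$ states, such that every automaton of loop complexity one accepting it has at least $2^{2^n}$ states.*

**Proof.** Use Definition 5 with $k=2$. Let $H=\Theta\cup\{t_2,\dots,t_g\}$ be a set of *headers*, and now let $\Sigma=\Delta\cup H$. A word is *well formed* if it belongs to
$$(\Theta\,\Delta^*\,t_2\,\Delta^*\cdots t_g\,\Delta^*)^+ .$$
If its letters from $\Theta$ are $\theta_0,\dots,\theta_M$, we identify its blocks, the factors in $\Delta^*$ shown above, with the variables of the system for $\theta_1\cdots\theta_M$. A block *satisfies* a literal prescribing the value $c$ if it belongs to $C_c$.

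Let $K_n$ contain all words over $\Sigma$ with one kind of exception. A well-formed word is excluded if its impure blocks are exactly the variables of some clause and satisfy none of its literals. The required language is $\kappa(K_n)$.

*The deterministic automaton.* An impure block belongs to one of three *classes*: $C_0\setminus C_1$, $C_1\setminus C_0$ and $\Delta^*\setminus(C_0\cup C_1)$. Let $j$ be the cell of the first impure block. An excluded word has at most seven impure blocks, all in cells $j$ and $j+1$. Exclusion depends only on their places and classes, on $\theta_j$ and $\theta_{j+1}$, and on whether $j$ is $0$ or $M$. A deterministic automaton can check the format and record this information with $n^{O(1)}$ states. Coding multiplies the number of states by $O(m|\Sigma|)$.

*The star height.* Restricting a language to the words that contain a prescribed factor, or that have a prescribed first or last letter, does not increase its star height. For a factor, join two copies of an automaton by paths reading that factor and use Theorem 2(1). For a first or last letter, take a quotient and put the letter back. A nonempty word of $\Delta^*$ lies outside $C_c$ exactly when it has a wrong first letter, last letter or factor of length two. So the three classes have star height at most one.

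We cover $K_n$ by finitely many subsets of star height at most one.

(a) *Words that are not well formed.* Such a word is empty, has a wrong first letter or last header, or has two consecutive headers in the wrong order with only letters of $\Delta$ between them. These words form a language of star height one.

(b) *Well-formed words with only pure blocks.* Observe that a well-formed word belongs to $K_n$ whenever there is a solution such that each block lies in the $C_c$ given by its value.

Finitely many sequences $\theta_1\cdots\theta_M$ have no factor in $F$. For these, replace the blocks by $C_0$ or $C_1$ according to a solution. For the others, use property 4. Keep cells $i,\dots,i+N+1$, replacing their blocks according to that solution. Precede them by $(HC_1)^*$ and follow them by $(HC_0)^*$. Every well-formed word of this product is covered by the observation. The product has star height one, because
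$$(HC_1)^*=\{\lambda\}\cup HV(P_1\cup EHV)^*E,\qquad (HC_0)^*=\{\lambda\}\cup H(P_0\cup H)^*.$$

(c) *Well-formed words with impure blocks in cells at distance at least two.* Replace two such blocks by their classes. Keep the headers adjacent to them and two letters of $\Theta$ between them. Replace the remaining nonempty gaps by $\Sigma^*$. No word of this product is excluded, since no clause contains both blocks.

(d) *The other words of $K_n$.* The set $R$ of impure blocks is nonempty and lies in cells $j,j+1$, where $j$ is the cell of the first one. The clauses whose variables properly contain $R$ lie in cells $j-1,j,j+1$. By property 2, they are pairwise disjoint outside $R$. So we can give values to the pure blocks of these cells in such a way that each of these clauses has a true literal outside $R$.

Keep those of the three cells that exist. Replace their impure blocks by their classes, and their pure blocks by the chosen $C_c$. Replace any earlier cells by $\Sigma^*$ and any later cells by $\Theta\Sigma^*$. In a well-formed word of this product, a clause causing exclusion would contain $R$. It cannot have exactly the variables $R$, since it would then exclude the original word. It cannot have more, since it then has a satisfied literal.

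Each case gives finitely many languages. As $K_n$ is infinite, $\kappa(K_n)$ has star height one.

*The lower bound.* Let $\mathcal A$ be a trim automaton for $\kappa(K_n)$ with $t$ states and loop complexity one. Choose a circuit $z$ as in Proposition 9. Take a word $\theta_1\cdots\theta_M$ with no factor in $F$ and with $M\ge2^{2^n}$. Form a well-formed word from it with every block equal to $z^t$, and fix an accepting path for its code.

For a block $\xi$, let $T_\xi$ be the set of words of $\Delta^*$ whose codes can be read between the states at the two ends of that block. By Proposition 9, each $T_\xi$ contains an impure word. Choose any impure $b_\xi\in T_\xi$ and any value $c_\xi$ with $b_\xi\notin C_{1-c_\xi}$.

These values form a solution. If they falsified a clause, substituting $b_\xi$ at exactly the variables of that clause would make $\mathcal A$ accept the code of an excluded word. As the choices were arbitrary, property 3 gives $T_\xi\subseteq C_1$ for the first block of each cell and $T_\xi\subseteq C_0$ for the second.

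Fix a cell. The path through its first block contains a closed subpath labelled $\kappa(z^j)$ with $j\ge1$, based at a state of offset $0$. By Proposition 9, there is a closed path $\rho$ at the same state labelled $\kappa(\tilde zz^{j-1})$, with $\tilde z\in\Delta^+\setminus Z$. Using $\rho$ instead gives a block in $C_1$, so $\tilde z$ has a defect by Proposition 6(3).

The path through the second block also contains a nonempty closed subpath $\rho'$. Suppose that $\rho$ and $\rho'$ share a state. At that state, insert two turns around $\rho$ into the path through the second block. By Proposition 8, applied at both ends of the insertion, the new label codes a word of $\Delta^*$ containing $\tilde z$. This word is outside $C_0$, a contradiction.

So $\rho$ and $\rho'$ are disjoint. In a strongly connected graph of loop complexity one, all cycles share a vertex. Hence $\rho$ and $\rho'$ lie in different components. The accepting path therefore changes component within every cell, and $t\ge M$. ∎

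The universal automata of these languages have at most $2^{n^{O(1)}}$ states. Thus no automaton of size polynomial in that of $\mathcal U$, however it is constructed, can always contain an equivalent subautomaton of minimal loop complexity.

## 6. Conclusions

The subautomata of the universal automaton include all automata with the fewest states, but they can all be far from optimal in loop complexity. Their least loop complexity is not bounded by any function of the star height, even over two letters.

For inference, this limits what can be gained from the freedom to choose the merging order. Every order identifies the language. Yet for some targets with short expressions of star height one, every order ends in an automaton from which only deeply nested and exponentially long expressions can be read off. A learner that is to find the short expression must leave some mergible states unmerged, or transform its result afterwards.

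The polynomial in Theorem 15 has not been optimized, and we do not know whether the loop complexity can be forced to be linear in the length of the expression. It also remains to determine how far beyond the reversible languages the positive result of [12] extends.
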